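# Covering Problems: Sparse Duality and a Randomized Method of Solution

Claude

*Autonomous unpublished manuscript*

## Table of Contents

Abstract

1. Introduction
2. Definitions and Elementary Results
3. Properties of the Deletion Tree
4. Dualization with Few Covers
5. Computation of Optimal and Nearly Optimal Covers
6. A Refinement
7. Lower Bounds
8. Comparison with Other Methods of Solution

References

## Abstract

Lawler's duality theorem says that a set of $m$ binary $n$-vectors is determined, up to closure, by its minimal covers. These may be exponentially numerous. We show that, for any positive costs, $(n+1)^3m$ of them determine the closure on all vectors that cost no more than the cheapest member of the set.

The proof gives a randomized method for covering problems with positive integer costs. If a problem has $s$ minimal covers, the method finds, with high probability, a cover within a factor $\rho\ge1$ of optimal. It uses polynomial space, and its expected time is $s^{1/\rho}$ times a polynomial in the input length. If, for every $\beta\ge 1$, at most $\mu^\beta$ minimal covers are within a factor $\beta$ of optimal, then the expected time for an exact solution is $\mu$ times a polynomial, even when $s$ is exponential.

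The method uses the constraints only through feasibility tests. Among methods of that kind, the exponent $1/\rho$ is best possible, and the bound in terms of $\mu$ requires randomization.

## 1. Introduction

A covering problem is specified by an $m\times n$ matrix $A$ of 0's and 1's and a positive cost vector $c$. Writing $\epsilon$ for a vector of 1's, the problem is

$$\text{minimize } cy\quad\text{subject to}\quad Ay\ge\epsilon,\qquad y\in\{0,1\}^n .$$

The feasible vectors are called *covers*. Let $\tau$ be the optimal cost and $s$ the number of minimal covers.

Lawler [1, Theorem 3.2] proved the duality relation

$$\operatorname{Cov}\operatorname{Cov}A=\operatorname{Cl}A. \tag{1.1}$$

That is, the vectors which meet every cover are exactly those which lie above some row of $A$. From this he derived a method of solution, but gave no bound on the work per iteration. We strengthen the relation, and obtain from its proof a method whose total work can be bounded.

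The closest earlier result is due to Ezra, Feldman, Molina and Schlesinger [2, Theorem 3.14]. They find an optimal cover deterministically, using feasibility tests, in time polynomial in $s$ and the input length. We determine the exact exponent of $s$ in this model, for every approximation factor. We also replace $s$ by a quantity that can be exponentially smaller. Let $\mu$ be the least number such that

$$\text{for every real }\beta\ge1,\text{ at most }\mu^\beta\text{ minimal covers have cost at most }\beta\tau. \tag{1.2}$$

Always $1\le\mu\le s$. For $\rho\ge1$, the results are as follows.

1. **Duality.** If every row of $A$ has cost at least $\rho t$, then $(n+1)^3m^{1/\rho}$ covers suffice to make (1.1) true on all vectors of cost at most $t$ (Theorem 4.1).
2. **Computation.** For integer costs, a randomized method finds a cover of cost at most $\rho\tau$, with error probability at most $2^{-n}$. It uses polynomial space, and its expected time is $\min\{\mu,s^{1/\rho}\}$ times a polynomial in the input length (Theorem 5.1).
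3. **Sharpness.** The exponent $1/\rho$ in the first result cannot be lowered. Nor can it be lowered in the second, for methods restricted to feasibility tests (Theorem 7.1).
4. **Deterministic methods.** If only feasibility tests are counted, the best deterministic exponent of $s$ is 1 for every fixed $\rho$. No deterministic bound polynomial in $\mu$ and $n$ is possible in this model (Theorems 6.1 and 7.2).

We keep the notation of [1]. Vectors other than $c$ are binary, and inequalities between vectors are componentwise. The $j$th unit vector is $\epsilon^j$, and $\bar x=\epsilon-x$. A matrix is identified with its set of rows. Every covering problem is assumed to have at least one row and no zero row, so that $0<\tau\le c\epsilon$.

## 2. Definitions and Elementary Results

For a set $B$ of vectors, let $\operatorname{Min}B$ be its set of minimal members, and put

$$\operatorname{Cl}B=\{x: x\ge b\text{ for some }b\in B\},\qquad \operatorname{Cov}B=\{y: by\ge1\text{ for all }b\in B\}.$$

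A set equal to its closure is *closed*. Since $b\bar x=0$ exactly when $b\le x$,

$$x\notin\operatorname{Cl}B\iff \bar x\in\operatorname{Cov}B. \tag{2.1}$$

A *test* is a determination of whether a given vector is a cover of $A$. It takes $O(mn)$ operations when $A$ is given explicitly. A minimal cover below a given cover can be found with $n$ tests, by trying to delete each 1 in turn.

Let $\xi_1,\dots,\xi_n$ be independent random variables with $\Pr[\xi_j>\theta]=e^{-c_j\theta}$. For $\theta\ge 0$, let $X(\theta)$ be the vector whose $j$th component is 1 if and only if $\xi_j>\theta$. Then

$$\Pr[X(\theta)\ge b]=e^{-\theta\,cb}. \tag{2.2}$$

Suppose that $B$ is nonempty and that each of its members has cost at least $t>0$. Define

$$\kappa(B,t)=\sup_{\theta\ge0}\ e^{\theta t}\Pr[X(\theta)\in\operatorname{Cl}B].$$

Taking $\theta=0$ shows that $\kappa(B,t)\ge1$. The quantity cannot increase when $t$ is lowered or members are removed from $B$.

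**Theorem 2.1.** *Let $B$ and $t$ be as above, and let $\rho,\nu\ge1$.*

*(a) If every member of $B$ has cost at least $\rho t$, then $\kappa(B,t)\le|B|^{1/\rho}$.*

*(b) If, for every $\beta\ge1$, at most $\nu^\beta$ members of $B$ have cost at most $\beta t$, then $\kappa(B,t)\le(n+1)\nu$.*

PROOF: Fix $\theta$, and write $P=\Pr[X(\theta)\in\operatorname{Cl}B]$ and $z=e^{\theta t}$.

(a) By (2.2), $P\le|B|z^{-\rho}$. Since $P\le1$, we have $zP\le zP^{1/\rho}\le|B|^{1/\rho}$.

(b) If $z\le\nu$, then $zP\le\nu$. Suppose that $z>\nu$. Write the costs of the members of $B$ as $\beta_1t\le\beta_2t\le\cdots$. Then $\beta_i\ge1$ and $i\le\nu^{\beta_i}$. Hence

$$zP\le\sum_i z^{1-\beta_i}\le\sum_i\nu^{1-\beta_i}\le\nu\sum_{i=1}^{2^n}\frac1i\le(n+1)\nu .$$

Q.E.D.

For a covering problem, we write $\kappa=\kappa(\operatorname{Min}\operatorname{Cov}A,\tau)$. Theorem 2.1 gives

$$\kappa\le s,\qquad \kappa\le(n+1)\mu. \tag{2.3}$$

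As an example, let $n=2k+1$ and

$$A=\{\epsilon^{2i-1}+\epsilon^{2i}+\epsilon^n : i=1,\dots,k\}. \tag{2.4}$$

With unit costs, there is the minimal cover $\epsilon^n$ of cost 1, and there are $2^k$ others, each of cost $k$. Thus $s=2^k+1$, while $\mu\le3$.

## 3. Properties of the Deletion Tree

Fix $t>0$. The *deletion tree* $\Gamma_t$ is a random rooted tree whose nodes are labelled by vectors. The root has label $\epsilon$. For each $j$ with $x_j=1$, a node labelled $x$ has a child labelled $x-\epsilon^j$ with probability

$$p_j(x)=\frac{c_j}{\max\{c_j,\ cx-t\}}.$$

All these choices are independent. Several nodes may have the same label, and they are counted separately. We say that a node lies in a set if its label does. The distribution of $\Gamma_t$ does not depend on the constraints.

Suppose that $b\le x$ and $b\ne x$, and let $J$ be the set of positions in which they differ. Then

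$$cb\le t\ \Longrightarrow\ \sum_{j\in J}p_j(x)\ge1, \tag{3.1}$$

$$cb\ge t\ \Longrightarrow\ \sum_{j\in J}p_j(x)\le1. \tag{3.2}$$

Indeed, the numerators sum to $cx-cb$. Each denominator is at most $cx-cb$ in the first case, and at least $cx-cb$ in the second.

For example, the problem in Section 6 of [1] has $c=(6,5,4,3,2,1)$, and its optimal cover is $(0,0,0,1,1,1)$. For $t=6$, the probabilities at the root are $(6,5,4,3,2,1)/15$. The first three deletions preserve the optimal cover, and their probabilities sum to exactly 1.

The tree has two properties. It has a fair chance of containing any prescribed cheap vector, and it has few nodes above any small set of expensive vectors.

**Theorem 3.1.** *If $cb\le t$, then $b$ occurs in $\Gamma_t$ with probability at least $1/(n+1)$.*

PROOF: Consider a node $x\ge b$ having $k$ more 1's than $b$. We show by induction that $b$ occurs in its subtree with probability at least $1/(k+1)$. This is clear for $k=0$. For $k\ge1$, independence and (3.1) bound the probability that $b$ does not occur by

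$$\prod_{j\in J}\Bigl(1-\frac{p_j(x)}{k}\Bigr)\le e^{-1/k}\le\frac{k}{k+1}.$$

At the root, $k\le n$. Q.E.D.

**Theorem 3.2.** *Suppose that $B$ is nonempty and that each of its members has cost at least $t$. Then the expected number of nodes of $\Gamma_t$ in $\operatorname{Cl}B$ is at most $(n+1)\kappa(B,t)$.*

PROOF:

(a) A possible node other than the root is specified by a sequence $j_1,\dots,j_d$ of distinct positions. Put $x^0=\epsilon$ and $x^i=x^{i-1}-\epsilon^{j_i}$, and suppose that $x^d\in\operatorname{Cl}B$. Then $cx^{i-1}>cx^d\ge t$ for $1\le i\le d$. The node is therefore present with probability at most

$$\prod_{i=1}^d\frac{c_{j_i}}{cx^{i-1}-t}. \tag{3.3}$$

(b) Let $E$ be the event that $\xi_{j_1}<\dots<\xi_{j_d}$ are the $d$ smallest of the variables $\xi_j$. Put $h_1=\xi_{j_1}$, and $h_i=\xi_{j_i}-\xi_{j_{i-1}}$ for $i>1$. On $E$, these gaps have the unnormalized joint density

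$$e^{-(cx^d)(h_1+\dots+h_d)}\prod_{i=1}^d c_{j_i}e^{-c_{j_i}(h_1+\dots+h_i)}=\prod_{i=1}^d c_{j_i}e^{-(cx^{i-1})h_i}.$$

Multiply by $e^{t(h_1+\dots+h_d)}$ and integrate over all $h_i>0$. The result is (3.3). Thus (3.3) equals

$$\mathbb E\bigl[e^{t\xi_{j_d}}\mathbf 1_E\bigr].$$

(c) On $E$ we have $X(\xi_{j_d})=x^d$. Fix $j$, and consider all sequences which end in $j$ and have $x^d\in\operatorname{Cl}B$. Apart from ties, which have probability zero, their events $E$ partition the event $X(\xi_j)\in\operatorname{Cl}B$. Hence the expected number of nonroot nodes in $\operatorname{Cl}B$ is at most

$$\sum_{j=1}^n\mathbb E\bigl[e^{t\xi_j}\,\mathbf 1\{X(\xi_j)\in\operatorname{Cl}B\}\bigr]. \tag{3.4}$$

(d) Given $\xi_j=\theta$, the vector $X(\xi_j)$ is distributed as $X(\theta)$ with its $j$th component set to 0. Since $\operatorname{Cl}B$ is closed, this vector lies in $\operatorname{Cl}B$ with probability at most

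$$\Pr[X(\theta)\in\operatorname{Cl}B]\le e^{-\theta t}\kappa(B,t).$$

Each term of (3.4) is therefore at most $\kappa(B,t)$. The root contributes a further $1\le\kappa(B,t)$. Q.E.D.

## 4. Dualization with Few Covers

Relation (1.1) uses all the minimal covers of $A$. The next theorem shows that a small selection suffices for cheap vectors. Costs may be any positive real numbers in this section.

**Theorem 4.1.** *Let $A$ be a nonempty set of vectors, let $t>0$ and $\rho\ge1$, and suppose that $ca\ge\rho t$ for all $a\in A$. There is a set $B\subseteq\operatorname{Min}\operatorname{Cov}A$ with*

$$|B|\le(n+1)^3\kappa(A,t)\le(n+1)^3|A|^{1/\rho}$$

*such that, for every vector $b$ with $cb\le t$,*

$$b\in\operatorname{Cov}B\iff b\in\operatorname{Cl}A .$$

PROOF:

(a) Call a node of $\Gamma_t$ an *exit* if it lies outside $\operatorname{Cl}A$ and its parent lies in $\operatorname{Cl}A$. Let $w(x)$ be the expected number of exits labelled $x$, and let $W=\sum_xw(x)$. A node has at most $n$ children, so Theorem 3.2 gives

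$$W\le n(n+1)\kappa(A,t).$$

(b) Let $b\notin\operatorname{Cl}A$ and $cb\le t$. For $x\ge b$, define $f(x)=1$ if $x\notin\operatorname{Cl}A$. Otherwise, let $f(x)$ be the expected number of exits with label $\ge b$ in the subtree of a node labelled $x$. In the latter case $x\ne b$, and

$$f(x)=\sum_{j\in J}p_j(x)f(x-\epsilon^j).$$

Induction and (3.1) give $f(x)\ge1$. At the root, this says that

$$\sum_{x\ge b}w(x)\ge1 .$$

In particular, taking $b=0$ shows that $W\ge1$.

(c) Draw $\lceil nW\rceil$ vectors independently from the distribution $w/W$. For a fixed $b$ as in (b), the probability that none of them is $\ge b$ is at most $e^{-n}$. There are at most $2^n$ such $b$. Hence some outcome contains a vector above every one of them.

(d) For each $x$ in this outcome, $\bar x$ is a cover of $A$ by (2.1). Choose a minimal cover $y\le\bar x$, and let $B$ be the set of covers chosen. Then

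$$|B|\le n^2(n+1)\kappa(A,t)+1\le(n+1)^3\kappa(A,t),$$

and Theorem 2.1(a) gives the second bound. If $b\le x$, then $by=0$. So no vector $b$ as in (b) belongs to $\operatorname{Cov}B$. Conversely, every member of $\operatorname{Cl}A$ meets every cover of $A$. Q.E.D.

Theorem 4.1 contains the nontrivial half of (1.1). Given $b\notin\operatorname{Cl}A$, set $c_j=1$ where $b_j=1$, set $c_j=n$ elsewhere, and take $t=n$ and $\rho=1$. The theorem then supplies a cover of $A$ which $b$ does not meet.

The hypothesis cannot be weakened to $ca\ge(1-\delta)t$ for any $\delta>0$. In example (2.4), take $c_n$ sufficiently large and $t=c\epsilon$. The conclusion would be $\operatorname{Cov}B=\operatorname{Cl}A$, and by (1.1) this requires all $2^k+1$ minimal covers.

Interchanging constraints and covers gives the following form of the theorem.

**Theorem 4.2.** *For every covering problem and every $\rho\ge1$, there is a set $A'\subseteq A$ of at most $(n+1)^3\min\{\kappa,s^{1/\rho}\}$ rows such that $A$ and $A'$ have the same covers of cost at most $\tau/\rho$.*

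PROOF: Apply Theorem 4.1 to $M=\operatorname{Min}\operatorname{Cov}A$ with $t=\tau/\rho$. We have $\operatorname{Cl}M=\operatorname{Cov}A$ and $\kappa(M,t)\le\kappa$. By (1.1), $\operatorname{Min}\operatorname{Cov}M=\operatorname{Min}A\subseteq A$. Q.E.D.

In particular, by (2.3), all but $(n+1)^4\mu$ constraints can be discarded without changing the set of optimal covers.

## 5. Computation of Optimal and Nearly Optimal Covers

In this section the costs are positive integers and $\rho\ge1$ is rational. Let $L$ be $n$ plus the number of bits in $c$ and $\rho$. The method is given $c$, $\rho$, and a means of performing tests. It is not given $\tau$, $s$, $\mu$ or $\kappa$.

**Theorem 5.1.** *There is a randomized method which always returns a cover, and with probability at least $1-2^{-n}$ returns one of cost at most $\rho\tau$. It uses $L^{O(1)}$ working space. Its expected number of tests and other operations is at most $\lambda L^{O(1)}$, where*

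$$\lambda=\min\{\kappa,\ s^{1/\rho}\}\le\min\{(n+1)\mu,\ s^{1/\rho}\}.$$

The method has three layers.

A *trial at $t$* explores a fresh copy of $\Gamma_t$ depth first, generating nodes as they are needed. At a node $x$ it does the following.

1. Test $x$. If $x$ is not a cover, return to its parent.
2. Find a minimal cover $y\le x$. If $cy\le\rho t$, end the trial successfully with $y$.
3. Otherwise *expand* $x$: generate its children and visit them in turn.

Put $C=c\epsilon$, $Q=\lceil\log_2C\rceil+1$ and $R=(n+1)(2n+Q)$. A *probe at $t$ with budget $K$* runs up to $R$ trials at $t$. It stops with *success* as soon as a trial succeeds. It stops with *overflow* if it is about to exceed $K$ expansions in total. If all $R$ trials finish without either event, its result is *failure*.

Finally, for $K=1,2,4,\dots,2^n$ in turn, the method carries out the following *phase*.

1. Set $\ell=1$, $u=C$ and $y=\epsilon$.
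2. While $\ell<u$, make a probe at $t=\lfloor(\ell+u)/2\rfloor$ with budget $K$.
   - On failure, set $\ell=t+1$.
   - On overflow, set $u=t$.
   - On success, set $u=t$ and replace $y$ by the cover found.
3. If $cy\le\rho\ell$, return $y$ and stop.

If no phase returns a cover, the method tests all $2^n$ vectors and returns an optimal one.

PROOF of Theorem 5.1:

(a) Suppose that $t\ge\tau$, and let $b$ be an optimal cover. If $b$ occurs in $\Gamma_t$, then all its ancestors are covers. An uninterrupted trial therefore reaches $b$ and succeeds there, unless it has succeeded earlier. By Theorem 3.1, a probe at $t$ ends in failure with probability at most

$$\Bigl(1-\frac1{n+1}\Bigr)^R\le e^{-2n-Q}.$$

Call such a failure *false*. There are at most $(n+1)Q$ probes, each using fresh random choices. The probability of any false failure is thus at most $(n+1)Qe^{-2n-Q}\le2^{-n}$.

In a phase with no false failure, $\ell\le\tau$ throughout. A cover returned by that phase has cost at most $\rho\tau$. This proves the assertion about the answer.

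(b) Suppose that $t\le\tau$, and let $B_t$ be the set of minimal covers of cost greater than $\rho t$. Every expanded node lies in $\operatorname{Cl}B_t$. If $B_t$ is empty, no node is expanded. Otherwise $\kappa(B_t,t)\le\kappa$ by monotonicity, and $\kappa(B_t,t)\le s^{1/\rho}$ by Theorem 2.1(a).

By Theorem 3.2, the expected number of expansions in a trial is at most $(n+1)\lambda$. By Markov's inequality, a probe at $t\le\tau$ overflows with probability at most $R(n+1)\lambda/K$.

(c) Suppose that a phase has no false failure, and no overflow at any $t\le\tau$. At its end, $u=\ell\le\tau$. If $u$ was never changed, then $cy=C=\ell$. Otherwise the last probe that changed $u$ was made at $t=u\le\tau$. That probe was a success, so $cy\le\rho\ell$. In either case the phase returns a cover.

Consequently, the probability that the method continues beyond the phase with budget $K$ is at most

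$$2^{-n}+QR(n+1)\lambda/K. \tag{5.1}$$

(d) A probe with budget $K$ uses $O(nK)$ tests, so a phase uses $O(nQK)$. The stage following it, whether another phase or the final exhaustive search, also uses $O(nQK)$ tests. Multiply by (5.1) and sum over the $n+1$ values of $K$. The expected number of tests, including those of the first phase, is

$$O(n^3Q^2R\lambda)=\lambda L^{O(1)}.$$

The other work is $L^{O(1)}$ per test in expectation, since the rational probabilities $p_j(x)$ can be realized exactly from fair bits by rejection sampling. The method stores one path of the tree, the pending children along it, one cover, and some counters. Q.E.D.

If the matrix is given explicitly, the expected time is $m\lambda L^{O(1)}$. For $\rho=1$, the time is at most linear in the number of minimal covers, and no list of them is kept.

Once $\tau$ is known, all optimal covers can be listed, possibly with repetitions, in expected $\kappa L^{O(1)}$ tests and operations. Explore the nodes in $\operatorname{Cov}A$ of $2n(n+1)$ copies of $\Gamma_\tau$, and print those of cost $\tau$. Theorem 3.2 bounds the work. By Theorem 3.1, the probability that any optimal cover is missed is at most $2^ne^{-2n}\le2^{-n}$.

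Theorem 5.1 also turns a counting bound into an algorithm.

**Theorem 5.2.** *Fix $r>0$. Consider a class of covering problems, possibly with implicitly given constraints, in which tests take polynomial time. Suppose that, for every $\beta\ge1$, each problem has at most $n^{r\beta}$ minimal covers of cost at most $\beta\tau$. Then the problems can be solved exactly in expected polynomial time, with error probability at most $2^{-n}$.*

PROOF: Here $\mu\le n^r$. Take $\rho=1$ in Theorem 5.1. Q.E.D.

For example, the covers may be the dependent sets of a matroid. The stated bound on the number of light circuits then suffices for finding a circuit of minimum weight from independence tests alone.

## 6. A Refinement

When $\rho=1$, the random choices can be fixed in advance, independently of $A$, while keeping the number of tests linear in $s$. The choices are found by exhaustive search. The following theorem therefore bounds tests only, and not running time.

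**Theorem 6.1.** *There is a deterministic method which finds an optimal cover with $O(n^5s)$ tests.*

PROOF:

(a) Fix $t>0$ and a vector $y$ with $cy\ge t$, and put $\gamma=1/(4(n+1)^2)$. Consider a node $x\ge y$ with $k$ more 1's than $y$. Let $N_x$ be the number of nodes with label $\ge y$ in its subtree. We claim that

$$\mathbb E\,e^{\gamma N_x}\le e^{2(k+1)\gamma}.$$

For $k=0$ we have $N_x=1$. For $k\ge1$, use induction, (3.2), and the inequality $e^v-1\le v+v^2$ for $0\le v\le1$:

$$
\begin{aligned}
\mathbb E\,e^{\gamma N_x}&\le e^\gamma\prod_{j\in J}\bigl(1+p_j(x)(e^{2k\gamma}-1)\bigr)\\
&\le\exp(\gamma+2k\gamma+4k^2\gamma^2)\\
&\le e^{2(k+1)\gamma}.
\end{aligned}
$$

(b) Take a forest of $(n+1)^2$ independent copies of $\Gamma_t$. By (a) and Markov's inequality, the probability that more than $6(n+1)^3$ of its nodes have label $\ge y$ is at most

$$e^{-4(n+1)^3\gamma}=e^{-(n+1)}.$$

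By Theorem 3.1, a given vector of cost at most $t$ is absent with probability at most $e^{-(n+1)}$. Since $2^{n+1}e^{-(n+1)}<1$, some forest $F_t$ has both of these properties:

- Every vector of cost at most $t$ occurs in $F_t$.
- For every $y$ with $cy\ge t$, at most $6(n+1)^3$ nodes have label $\ge y$.

Such a forest can be found from $c$ and $t$ without any tests.

(c) Run trials with $\rho=1$ on the trees of $F_t$, stopping at the first success. By the first property, a success occurs if and only if $\tau\le t$. Every expanded node lies above a minimal cover of cost greater than $t$. By the second property, at most $6(n+1)^3s$ nodes are expanded, so $O(n^4s)$ tests are made.

Binary search among the at most $2^n$ positive values of $cx$ now finds an optimal cover with $O(n)$ choices of $t$. Q.E.D.

## 7. Lower Bounds

In this section all costs equal 1, and a *method* learns about the constraints only through tests. Its other computation is unrestricted.

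By (1.1), every nonempty closed set not containing $0$ is the set of covers of some problem. We also use the following fact. If $x$ has at most $n/2$ ones and $b$ is uniform among the vectors with $k$ ones, then

$$\Pr[b\le x]\le2^{-k}. \tag{7.1}$$

**Theorem 7.1.** *Let $\rho\ge1$, let $k\ge2$ be an integer, and put $h=\lfloor\rho k\rfloor+1$, $n=2h^2$ and $S=5n2^{\rho k}$.*

*(a) There is a set $A$ of at most $S$ vectors which satisfies the hypothesis of Theorem 4.1 with $t=k$, and for which every set $B$ of covers satisfying the stated equivalence has $|B|\ge2^k$.*

*(b) Suppose that a method returns a cover of cost at most $\rho\tau$ with probability at least $3/4$ on every problem with $n$ variables and $s\le S$. Then on some such problem its expected number of tests is at least $2^{k-4}$.*

Here $2^k\ge S^{1/\rho}/(5n)$ and $n=O(\log^2S)$. Thus, for fixed $\rho$, the exponent $1/\rho$ cannot be lowered in Theorem 4.1 or Theorem 5.1, whatever polynomial factor is allowed.

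PROOF: A uniform vector with $h$ ones lies below a given vector with $n/2$ ones with probability

$$\prod_{i=0}^{h-1}\frac{h^2-i}{2h^2-i}\ge2^{-h}\prod_{i=0}^{h-1}\Bigl(1-\frac i{h^2}\Bigr)\ge2^{-h-1}.$$

Draw $n2^{h+1}$ such vectors independently. Since $2^ne^{-n}<1$, some outcome $D$ has every vector with at least $n/2$ ones in its closure. Also $|D|+1\le S$. By construction, (7.1) applies to every $x\notin\operatorname{Cl}D$.

(a) Take $A=D$. No vector $b$ with $k$ ones belongs to $\operatorname{Cl}D$. So each such $b$ must satisfy $b\le\bar y$ for some $y\in B$. By (2.1) and (7.1), a single $y$ serves at most a fraction $2^{-k}$ of them.

(b) Choose $b$ uniformly with $k$ ones, and let the set of covers be $\operatorname{Cl}(D\cup\{b\})$. Then $s\le S$ and $\tau=k$. An acceptable answer has fewer than $h$ ones, so it lies outside $\operatorname{Cl}D$ and above $b$.

Suppose that the expected number of tests is at most $q$ for every $b$. Stop the method if it attempts more than $4q$ tests. It still succeeds with probability at least $1/2$.

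Fix its random choices, and consider the run in which tests are answered according to $\operatorname{Cl}D$. This run does not depend on $b$. The true run can succeed only if one of the vectors tested or returned in this run lies outside $\operatorname{Cl}D$ and above $b$. By (7.1),

$$(4q+1)2^{-k}\ge\tfrac12,$$

and hence $q\ge2^{k-4}$. Q.E.D.

**Theorem 7.2.** *Let $k\ge2$ and $n=2k^2$. Suppose that a deterministic method returns a cover of cost less than $k\tau$ on every problem with $n$ variables. Then it makes at least $2^k-1$ tests on some problem with $s<2^k$ and $\mu\le2$.*

PROOF: Answer a test affirmatively if and only if the vector has at least $k^2$ ones. Continue until the method halts or is about to make test number $2^k-1$.

Let $Y$ be the set of vectors accepted. Let $Z$ consist of the vectors rejected, together with the output if there is one and it has fewer than $k^2$ ones. Then $|Z|<2^k$. By (7.1), some vector $b$ with $k$ ones lies below no member of $Z$.

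All the answers are correct for the problem whose set of covers is $\operatorname{Cl}(Y\cup\{b\})$. This problem has $s\le|Y|+1<2^k$ and $\tau=k$. Every minimal cover other than $b$ has cost at least $k\tau$. Hence (1.2) holds with 2 in place of $\mu$.

If the method has halted, its output either is not a cover or has cost at least $k\tau$. It must therefore go on to test number $2^k-1$. Q.E.D.

## 8. Comparison with Other Methods of Solution

The method has not been programmed, and we have not tried to minimize its polynomial factors. The lower bounds of Section 7 do not apply to methods which inspect the matrix. With these qualifications, the results may be compared with four kinds of earlier work:

1. enumeration methods;
2. optimization by feasibility tests;
3. random contraction methods;
4. methods with bounds in terms of the dimensions alone.

Enumeration methods list all minimal covers, as in Section 4 of [1]. Fredman and Khachiyan [3] showed that this can be done in time quasi-polynomial in the combined size $N$ of the input and output. Elbassioni, Gajjala and Ray [4] improved the time for the underlying duality test to $N^{O(\sqrt{\log N/\log\log N})}$. By a reduction of Kobayashi, Kurita and Wasa [5], a polynomial bound would solve 3SAT on $v$ variables in time $2^{O(v^{2/3}(\log v)^{1/3})}$. When only a polynomial-time test is given, Lawler, Lenstra and Rinnooy Kan [6] showed that output-polynomial enumeration is impossible unless P = NP.

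That optimization by tests is nevertheless polynomial in $s$ is the theorem of Ezra, Feldman, Molina and Schlesinger [2], stated there for a hidden hypergraph. Their method runs for up to $s$ rounds, in each of which it constructs tests from the minimal covers already known. A polynomial bound of the kind in Theorem 4.1, for vectors strictly cheaper than every member of $A$, also follows by collecting its negative tests.

Theorem 5.1 gives the optimal dependence on $s$, for every approximation factor, in space independent of $s$. It is also polynomial whenever $\mu$ is. By Theorem 7.2, no deterministic method using only tests has this last property. The method of [2] retains the advantage of being deterministic with a bound on running time. We have not obtained a deterministic running time linear in $s$.

The idea of branching just often enough to keep one copy of a solution alive on average comes from the minimum cut algorithm of Karger and Stein [7]. So does the type of recurrence used in Theorem 3.1. Fox, Panigrahi and Zhang [8] used random, state-dependent branching for hypergraph cuts. The summation in Theorem 2.1(b) follows the pattern of Karger's estimates for network reliability [9]. In contraction methods, and in their extensions to matroids (see [10]), a structural property such as density yields both an algorithm and a count of nearly optimal solutions. Theorem 5.2 shows that the count alone is sufficient. The step which makes this possible is Theorem 3.2.

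Esmer, Kulik, Marx, Neuen and Sharma [11, 12] studied approximation by feasibility tests with the work measured as an exponential function of $n$, and found the best base. Hiding one cheap solution, as we do in Section 7, is a standard device for lower bounds in this model. There are also subexponential algorithms for matrices with few 1's in each column, such as that of Koana, Kumabe and Nederlof [13]. These bounds depend on different parameters and are not superseded by ours.

Finally, relation (1.1) is also familiar from the work of Edmonds and Fulkerson [14] on blocking clutters. A quantitative forerunner of Theorem 4.1 is the intersection inequality of Boros, Gurvich, Khachiyan and Makino [15]. It bounds the size of one of two families separated by a linear threshold by $n$ times the size of the other, under a hypothesis on pairwise intersections. Theorem 4.1 makes no such hypothesis, produces a separating set of covers, and gives a bound that improves with the width of the separation.
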